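# The Price of Uncorrelated Factors in Co-Sparse Factor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In co-sparse factor regression, each latent factor is a sparse combination of the predictors, and the factors are uncorrelated in the population. We determine what it costs to make the estimated factors uncorrelated in the sample, for Gaussian predictors and fixed dimensions. Among estimators with uncorrelated sample factors and no false positives, every model has an optimal pointwise rate $n^{-\theta}$, where $\theta=0$ means that no such estimator is consistent. The possible values of $\theta$ are exactly $1/2$, $1/4$ and the rational numbers in $[0,1/6]$, and each occurs with independent predictors. Over all models of rank $r$, with any number and covariance of predictors, the smallest positive exponent is $2^{-\Theta(r^2)}$. Allowing $r(r-1)/2$ false positives always restores the root-$n$ rate. With independent predictors, disjoint supports and almost any coefficients, that many are needed even for consistency. The lower bounds on the factor coefficients apply as soon as the sample covariances between factors are $o_p(n^{-1/2})$.

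**Keywords:** lower bound; orthogonality constraint; reduced-rank regression; semialgebraic geometry; variable selection

## 1 Introduction

Consider $n$ independent observations of a response $y\in\mathbb R^q$ and a predictor $x\in\mathbb R^p$ with covariance $\Gamma$. In matrix form, the co-sparse factor regression model of Mishra, Dey and Chen (2017) is

$$Y=XC^*+E,\qquad C^*=U^*D^*V^{*T},\qquad U^{*T}\Gamma U^*=V^{*T}V^*=I_r, \tag{1}$$

where $D^*$ is diagonal and each column of $U^*$ and $V^*$ has its own sparsity pattern. This refines reduced-rank regression (Anderson, 1951) by letting each of the uncorrelated factors $u_k^{*T}x$ select its own predictors.

Since $\Gamma$ is unknown, the natural constraint on an estimate is

$$\hat U^T\hat\Gamma\hat U=I_r,\qquad \hat\Gamma=X^TX/n. \tag{2}$$

It makes the fitted factors uncorrelated, so that their contributions to the fitted sum of squares add up. The SeCURE procedure of Mishra et al. drops (2). Their Theorems 5.2–5.4 show that, in fixed dimensions, it has solutions that are root-$n$ consistent and select the correct variables. They also describe two estimators that enforce (2), a joint one in their equation (7) and a sequential one in their Section 4.4. Neither comes with statistical theory, and the second does somewhat worse than SeCURE in their simulations. We ask whether the guarantees of SeCURE can be extended to any estimator that satisfies (2).

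The difficulty is that $U^*$ itself violates (2), and later theory avoids this. Zheng et al. (2019) and Chen et al. (2022) define the true factors through $\hat\Gamma$ and assume that these are sparse. Uematsu et al. (2019) and Zheng et al. (2023) use Euclidean orthogonality, which their true parameter satisfies exactly. In sparse canonical correlation analysis, Gao et al. (2015) do impose a constraint like (2), but with one support common to all factors, so that $U^*(U^{*T}\hat\Gamma U^*)^{-1/2}$ is feasible. Lu and Zhang (2012) study the computation of sparse, nearly uncorrelated principal components. The closest mathematical work is that of Curtis and Shader (2020), whose *strong inner product property* is a first-order condition for perturbing an orthogonal matrix while controlling its zero pattern. We are not aware of a published analysis of the attainable rates when such a condition fails.

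We give a complete list of these rates for Gaussian predictors in fixed dimensions. Under (2) and without false positives, the optimal rate at a given model is $n^{-\theta}$, and the set of exponents that occur is

$$\{\tfrac12,\tfrac14\}\cup\big(\mathbb Q\cap[0,\tfrac16]\big). \tag{3}$$

We also find how small a positive $\theta$ can be at rank $r$, and how many false positives remove the problem in the worst case.

Slow rates governed by polynomial equations are known in models with singular information (Rotnitzky et al., 2000; Ho and Nguyen, 2016). Here the parameter is root-$n$ estimable, and the whole loss comes from the constraint. Our proofs borrow three classical devices: von Staudt's encoding of arithmetic by points and lines, as used by Mnëv (1988); second-order analysis of a map at a critical point (Agrachev and Sachkov, 2004); and repeated squaring, familiar from error bounds in optimization (Sturm, 2000).

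Section 2 gives the setting, and Section 3 reduces the problem to polynomial equations. The statistical results are in Section 4, followed by a discussion in Section 5. All proofs are in the Supplementary Material below.

## 2 Co-Sparse Factors under Sample Orthogonality

We let $n\to\infty$ in model (1) with $p$, $q$ and $r\ge2$ fixed and $r$ known, under the following conditions.

**A1.** The rows of $X$ are independent $N(0,\Gamma)$ vectors, with $\Gamma$ positive definite.

**A2.** The rows of $E$ are independent $N(0,\Sigma)$ vectors, independent of $X$.

**A3.** The diagonal entries of $D^*$ satisfy $d_1^*>\dots>d_r^*>0$.

Put $m=r(r-1)/2$, and let $\operatorname{off}(A)\in\mathbb R^m$ list the entries above the diagonal of an $r\times r$ matrix $A$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The column signs of an estimate are always aligned with those of $U^*$.

Let $S_k$ be the support of $u_k^*$. Let $\mathcal L$ be the space of $p\times r$ matrices whose $k$th column is supported in $S_k$ for every $k$. A *false positive* is a position $(i,k)$ with $\hat u_{ik}\neq0$ and $i\notin S_k$. We say that an estimator $\hat U$

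- has *no false positives* if $P(\hat U\in\mathcal L)\to1$;
- is *exactly orthogonal* if (2) holds with probability tending to one;
- is *decorrelated* if $\operatorname{off}(\hat U^T\hat\Gamma\hat U)=o_p(n^{-1/2})$.

Every root-$n$ consistent estimator has $\operatorname{off}(\hat U^T\hat\Gamma\hat U)=O_p(n^{-1/2})$. Decorrelation therefore asks for the smallest possible improvement in order.

For upper bounds, let $\tilde U$ be root-$n$ consistent and selection consistent. One choice is the reduced-rank estimator with entries smaller than $n^{-1/4}$ in absolute value set to zero. Define the projection

$$\hat U^{\rm P}\in\arg\min\big\{\|W-\tilde U\|:\ \operatorname{supp}W\subseteq\operatorname{supp}\tilde U,\ W^T\hat\Gamma W=I_r\big\}. \tag{4}$$

Ties are broken lexicographically, and $\hat U^{\rm P}=\tilde U$ if the feasible set is empty.

## 3 Reduction to Polynomial Equations

### 3.1 The Solvability Exponent

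Define the *constraint map* of the model by

$$f:\mathcal L\to\mathbb R^m,\qquad f(Z)=\operatorname{off}\{(U^*+Z)^T\Gamma(U^*+Z)\}. \tag{5}$$

To cancel the sample covariances, the error $Z$ must make $f(Z)$ match a random vector of size $n^{-1/2}$. We therefore study the smallest solutions of polynomial equations with a small right-hand side.

For a polynomial map $F:\mathbb R^N\to\mathbb R^M$ with $F(0)=0$, let

$$\mu_F(h)=\min\big(\{1\}\cup\{\|z\|:F(z)=h\}\big).$$

Call a closed ball $B\subset\mathbb R^M$ of positive radius an *$a$-ball* if, for some $K$ and all sufficiently small $\epsilon>0$, the following hold.

(a) $K^{-1}\epsilon^a\le\mu_F(\epsilon h)\le K\epsilon^a$ for every $h\in B$.

(b) If $a>0$, then for every continuous $\phi:\{\|z\|\le K\epsilon^a\}\to B$, the equation $F(z)=\epsilon\phi(z)$ has a solution with $\|z\|\le K\epsilon^a$.

**Proposition 3.1.** *There is a finite set $\mathcal A\subset\mathbb Q\cap[0,1]$, depending on $F$, such that almost every $g\in\mathbb R^M$ is the center of an $a$-ball for some $a=a_F(g)\in\mathcal A$.*

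The *solvability exponent* $\alpha(F)$ is the smallest $a$ for which an $a$-ball exists. Equivalently, it is the largest $a$ such that $\mu_F(\epsilon g)=O(\epsilon^a)$ for almost every $g$. It is unchanged by invertible linear maps of the domain or the target.

### 3.2 Possible Exponents and Their Realization

**Proposition 3.2.** *The set of solvability exponents is $\{1,1/2\}\cup(\mathbb Q\cap[0,1/3])$. Each value is attained by a map with integer coefficients and no identically zero component. Moreover, $\alpha(F)=1$ if and only if $DF(0)$ is onto.*

Constraint maps are very special polynomial maps. When $\Gamma=I$, they merely list the inner products of vectors with prescribed supports. Nevertheless, they produce every exponent.

**Proposition 3.3.** *Let $F$ have integer coefficients, no identically zero component, and $F(0)=0$. For some $p$ and $r$, there is a model (1) with $\Gamma=I_p$ whose constraint map satisfies $\alpha(f)=\alpha(F)$.*

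## 4 Theoretical Properties

### 4.1 Optimal Rates

The *exponent of the model* is $\theta=\alpha(f)/2$. It depends only on $(\Gamma,U^*)$.

**Theorem 4.1** (Optimal Rate). *Assume A1–A3.*

*i. There are $c,\delta>0$, depending only on $(\Gamma,U^*)$, such that every decorrelated estimator with no false positives satisfies*

$$\liminf_{n\to\infty}P\big(\|\hat U-U^*\|\ge cn^{-\theta}\big)\ge\delta .$$

*ii. If $\theta>0$, then $\hat U^{\rm P}$ is exactly orthogonal and selection consistent, and $\|\hat U^{\rm P}-U^*\|=O_p(n^{-\theta})$.*

*iii. Suppose $\theta<1/2$. Let $\hat C=\hat U\hat D\hat V^T$, where $\hat U$ is exactly orthogonal with no false positives, $\hat V^T\hat V=I_r$, and $\hat D$ is diagonal with $\hat d_1\ge\dots\ge\hat d_r\ge0$. Then the bound in part i also holds for $\|\hat C-C^*\|$, with $c$ depending on $(\Gamma,C^*)$.*

The lower bounds cover every penalty and tuning rule, and even procedures that know the true parameters. The projection (4) attains the rate without knowing $\theta$.

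**Theorem 4.2** (Classification of Rates). *The set of exponents of models satisfying A1–A3 is exactly (3), and each value occurs with $\Gamma=I_p$ for some $p$ and $r$. A model has $\theta=1/2$ if and only if the only symmetric $r\times r$ matrix $\Lambda$ with zero diagonal and*

$$(\Gamma U^*\Lambda)_{ik}=0\qquad\text{for all }k\text{ and all }i\in S_k \tag{6}$$

*is $\Lambda=0$.*

For $\Gamma=I$, this criterion is the strong inner product property of $U^{*T}$. It identifies precisely the models at which root-$n$ consistency and selection consistency are compatible with (2).

The case of two factors is instructive. There

$$f(Z)=z_1^T\Gamma u_2^*+u_1^{*T}\Gamma z_2+z_1^T\Gamma z_2 .$$

If the linear part is nonzero on $\mathcal L$, then $\theta=1/2$. If it vanishes but the block $\Gamma_{S_1S_2}$ does not, then $\theta=1/4$. If $\Gamma_{S_1S_2}=0$, then $\theta=0$. The other values in (3) arise from interactions among the constraints of three or more factors.

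### 4.2 Dependence on the Rank

**Theorem 4.3** (Slowest Rate). *Assume A1–A3.*

*i. For every model of rank $r$, whatever $p$ and $\Gamma$ are, $2\theta$ is a fraction with denominator at most $2^{3m+1}$. In particular, either $\theta=0$ or $\theta\ge2^{-3m-2}$.*

*ii. Let $r\ge7$ and $\ell=2\lfloor(r-1)/6\rfloor$. There is a model of rank $r$ with disjoint supports, $p=m+r+1$, and $\Gamma$ arbitrarily close to $I_p$, for which*

$$\theta=\frac1{2\,(2^{\ell^2}+1)} .$$

Thus each rank admits only finitely many exponents, and the smallest positive one is $2^{-\Theta(r^2)}$. Seven factors and 29 predictors can give the optimal rate $n^{-1/34}$. Thirteen factors and 92 predictors can give $n^{-1/131074}$. In both models the rate without (2) is $n^{-1/2}$.

### 4.3 The Number of False Positives

One can instead keep the rate and give up exact selection.

**Theorem 4.4** (False Positives). *Assume A1–A3.*

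*i. There is an estimator that, in every model, is exactly orthogonal and root-$n$ consistent and has at most $r(r-1)/2$ false positives with probability tending to one.*

*ii. Fix $\Gamma$ and nonempty supports with $\Gamma_{S_jS_k}=0$ for all $j\ne k$. For Lebesgue-almost every matrix in $\mathcal L$, normalized columnwise to give $U^*$, every consistent decorrelated estimator has at least $r(r-1)/2$ false positives with probability tending to one.*

Part ii includes independent predictors with disjoint supports of any sizes. In those models there is no gradual tradeoff: a budget of $r(r-1)/2$ false positives gives the parametric rate, and one fewer rules out consistency.

## 5 Discussion

Mishra et al. (2017) regarded exact sample orthogonality as too demanding and designed SeCURE to avoid it. Our results show that this choice is statistically necessary. Whenever (6) has a nonzero solution, no estimator can keep the rate and selection guarantees of SeCURE while reducing the order of its sample correlations.

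Our rates are pointwise and concern fixed dimensions. The models with intermediate exponents are specially constructed, whereas $\theta=0$ already occurs for independent predictors and disjoint supports. The projection (4) is nonconvex, and we make no claim that it can be computed efficiently. It remains to treat growing dimensions and to find the constant in $2^{-\Theta(r^2)}$, which Theorem 4.3 places asymptotically between $1/9$ and $3/2$.

## Supplementary Material

We use the following standard facts (Bochnak et al., 1998, Chapter 2; van den Dries, 1998, Chapters 3, 4 and 6).

- Closures of semialgebraic sets, and their images under semialgebraic maps, are semialgebraic. Such maps do not increase dimension. A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map is continuous on each cell of some finite cylindrical decomposition of its domain.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, and so has measure zero.
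- A nonempty semialgebraic set $S$ satisfies $\dim(\bar S\setminus S)<\dim S$.

### S.1 Proof of Proposition 3.1

For $\epsilon>0$, let $\sigma(h,\epsilon)$ be a semialgebraic choice of minimum-norm solution of $F(z)=\epsilon h$, set to zero if there is no solution. Write $\mu=\mu_F(\epsilon h)$. Take a cylindrical decomposition, with $\epsilon$ as the last variable, on whose cells $(\mu,\sigma)$ is continuous.

The open cells of $\mathbb R^M$ cover almost every point. Above each of them, the lowest cell in $\{\epsilon>0\}$ is a band $\{0<\epsilon<\xi(h)\}$, with $\xi$ continuous or infinite. Hence almost every $g$ is the center of a closed ball $B\not\ni0$ such that $(\mu,\sigma)$ is continuous on $B\times(0,\epsilon_0)$ for some $\epsilon_0>0$. On this set $\mu>0$.

The graph of $\mu$ satisfies a nontrivial polynomial identity $\sum_{i,j}c_{ij}(h)\epsilon^i\mu^j=0$. After discarding a null set of centers and shrinking $B$, no nonzero polynomial $c_{ij}$ vanishes on $B$. At each point, the two largest terms of the sum must be comparable. So for some $(i,j)\ne(i',j')$, the ratio $\epsilon^{i-i'}\mu^{j-j'}$ lies between two positive constants that depend only on $B$. For small $\epsilon$ this forces $j\ne j'$, and

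$$K^{-1}\epsilon^a\le\mu\le K\epsilon^a,\qquad a=\frac{i'-i}{j-j'} .$$

There are finitely many candidates for $a$, and their intervals are disjoint for small $\epsilon$. By continuity and connectedness, a single $a$ applies on all of $B\times(0,\epsilon_0)$ once $\epsilon_0$ is small. We have $a\ge0$ because $\mu\le1$, and $a\le1$ because $F$ is Lipschitz on the unit ball. This proves (a).

If $a>0$, then $\mu<1$ for small $\epsilon$, so $\sigma$ is a solution of norm $\mu$. The map $z\mapsto\sigma(\phi(z),\epsilon)$ sends the ball $\{\|z\|\le K\epsilon^a\}$ continuously into itself. Brouwer's fixed point theorem gives (b). ∎

### S.2 A Change of Coordinates

**Lemma S.1.** *Let $\tilde F$ and $F$ be polynomial maps vanishing at $0$. Suppose that, in smooth local coordinates $(t,\zeta,\eta)$ centered at $0$ and after reordering components,*

$$\tilde F=\big(\eta,\ \Phi(t,\zeta,\eta)\big),\qquad \Phi(t,\zeta,0)=A(t,\zeta)F(t),$$

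*where $A$ is continuous and $A(0)$ is invertible. The blocks $\zeta$ and $\eta$ may be empty. Then $\alpha(\tilde F)=\alpha(F)$.*

*Proof.* Write $\Phi=A(t,\zeta)F(t)+R(t,\zeta,\eta)\eta$ with $R$ continuous. For $g=(g',g'')$, the equation $\tilde F=\epsilon g$ is locally equivalent to

$$\eta=\epsilon g',\qquad F(t)=\epsilon\,A(t,\zeta)^{-1}\{g''-R(t,\zeta,\epsilon g')g'\}.$$

As $(t,\zeta,\epsilon)\to0$, the vector multiplying $\epsilon$ in the second equation tends to $Tg=A(0)^{-1}\{g''-R(0)g'\}$.

Suppose $Tg$ is interior to an $a$-ball of $F$. By (a), every solution in a small fixed neighborhood of $0$ has $\|t\|\ge K^{-1}\epsilon^a$. If $a>0$, then (b) gives a solution with $\zeta=0$ and norm $O(\epsilon^a)$. Local coordinates preserve norms up to constants, so $\mu_{\tilde F}(\epsilon g)\asymp\epsilon^a$.

The map $T$ is a linear surjection. Hence this conclusion holds for almost every $g$ with some $a\ge\alpha(F)$, and on a nonempty open set with $a=\alpha(F)$. ∎

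### S.3 Proof of Proposition 3.2

*The two gaps.* Write $F(z)=Jz+Q(z)+O(\|z\|^3)$, with $Q$ homogeneous quadratic, and let $\alpha=\alpha(F)$. If $J$ is onto, the implicit function theorem gives $\alpha=1$. Otherwise let $\Pi\neq0$ be the orthogonal projection onto $(\operatorname{range}J)^\perp$. Since $\Pi F(z)=O(\|z\|^2)$, we have $\alpha\le1/2$.

Suppose in this second case that $\alpha>1/3$. For almost every $g$, the equation $F(z)=\epsilon g$ has solutions $z=O(\epsilon^\alpha)$. Split $z=v+w$ with $v\in\ker J$ and $w\perp\ker J$. The equation gives $w=O(\epsilon^{2\alpha})$, and then

$$\Pi Q(v)=\epsilon\,\Pi g+O(\epsilon^{3\alpha}),\qquad\text{so}\qquad \Pi Q(v/\sqrt\epsilon)\to\Pi g .$$

The image of $\bar Q=\Pi Q|_{\ker J}$ is therefore dense in $\operatorname{range}\Pi$. Being semialgebraic, it has full measure there. By Sard's theorem, for almost every $g$ there is $v_0\in\ker J$ with $\bar Q(v_0)=\Pi g$ and $D\bar Q(v_0)$ onto. Choose $w_0\perp\ker J$ with $Jw_0=g-Q(v_0)$.

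The expression $s^{-2}F(sv+s^2w)$ is a polynomial in $(v,w,s)$ that equals $Jw+Q(v)$ at $s=0$. At $(v_0,w_0,0)$ its value is $g$ and its derivative in $(v,w)$ is onto. The implicit function theorem, with $s=\sqrt\epsilon$, gives $\mu_F(\epsilon g)=O(\sqrt\epsilon)$. Thus $\alpha=1/2$. Rationality follows from Proposition 3.1.

*Attainment.* The maps $t$, $t_1t_2$, $t^3$ and $t^2$ have exponents $1$, $1/2$, $1/3$ and $0$. Any remaining value can be written as $2\nu/b$ with positive integers $\nu$ and $b>6\nu$.

Give the variable $t_j$ the weight $2\nu+j$, for $0\le j\le\nu$, and set

$$\psi_j(t)=t_j^2-t_{j-1}t_{j+1}\quad(0<j<\nu),\qquad \psi_\nu(t)=t_\nu^2-t_0^3 .$$

Each $\psi_j$ is weighted homogeneous of weight $4\nu+2j<b$. Write $b=2\nu e+j_1+j_2$ with integers $e\ge3$ and $0\le j_1,j_2\le\nu$. The monomial $\omega(t)=t_0^{e-2}t_{j_1}t_{j_2}$ has weight $b$. With a second copy $t'$ of the variables, define

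$$F(t,t')=\big(\psi(t),\ \psi(t'),\ \omega(t)-\omega(t')\big).$$

Denote the last entry of a target vector $g$ by $g_0$.

Suppose all entries of $g$ are negative, $F(t,t')=\epsilon g$, and $L=\|(t,t')\|$. Put $\rho_j=|t_j|/L^{(2\nu+j)/(2\nu)}$. Then $\rho_0\le1$, and $\psi_\nu<0$ gives $\rho_\nu\le1$. For $0<j<\nu$, the inequality $\psi_j<0$ gives $\rho_j^2<\rho_{j-1}\rho_{j+1}$, so the largest $\rho_j$ is at an endpoint. Thus every $\rho_j\le1$, and the same holds for $t'$. It follows that $\epsilon|g_0|\le2L^{b/(2\nu)}$, which proves $\alpha(F)\le2\nu/b$.

For the reverse inequality, fix any $g$ and choose $\lambda,\lambda'>0$ with $\lambda^b-\lambda'^b=g_0$. At the point $t_j=\lambda^{2\nu+j}$, $t'_j=\lambda'^{2\nu+j}$, we have $F=(0,0,g_0)$.

We claim that $DF$ is onto there. A direction $(t_j\gamma_j)_j$ lies in $\ker D\psi$ exactly when $\gamma_j$ is affine in $j$ and $2\gamma_\nu=3\gamma_0$. This means $\gamma_j\propto2\nu+j$, and $D\omega$ does not vanish in that direction. So $D(\psi,\omega)$ is invertible at both $t$ and $t'$, which proves the claim.

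Now put $s=\epsilon^{1/b}$. Multiply the two entries of $g$ belonging to $\psi_j$ by $s^{b-4\nu-2j}$, for each $j$. The resulting target tends to $(0,0,g_0)$, so it has a bounded preimage for small $s$. Multiplying $t_j$ and $t_j'$ in this preimage by $s^{2\nu+j}$ gives a solution of $F=\epsilon g$ with norm $O(\epsilon^{2\nu/b})$. ∎

### S.4 Proof of Proposition 3.3

*Step 1: computing $F$ with points and lines.* Regard nonzero vectors in $\mathbb R^3$ as points or lines of the projective plane, with incidence given by orthogonality. Write $(a,b)$ for the point $(a,b,1)$. We build a list $c_1(t),\dots,c_r(t)$ of vectors that are polynomial in $t\in\mathbb R^N$.

The list starts with the four frame points

$$c_1=(0,0,1),\quad c_2=(1,0,0),\quad c_3=(0,1,0),\quad c_4=(1,1,1).$$

Next come the horizontal axis $c_5=c_1\times c_2$, with *parents* $c_1$ and $c_2$, and the inputs $(t_i,0,1)$, each with the single parent $c_5$. Every further member is the cross product of two earlier points or two earlier lines. These are its parents, and they must be linearly independent at $t=0$. Repetitions in the list are allowed.

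Call a polynomial $a(t)$ *constructible* if the point $(a,0)$ can be put on the list. The frame supplies the line at infinity, the diagonal, and the horizontal and vertical lines through any finite point. With these we can pass from $(a,0)$ and $(b,0)$ to $(a,b)$, and back. In particular, $0$, $1$ and the $t_i$ are constructible.

Let $a,b,e$ be constructible. Join the origin to $(1,a)$, intersect with the line at infinity, and join the result to $(0,e)$. This gives the line of slope $a$ and intercept $e$. It meets the vertical line through $(b,0)$ at $(b,ab+e)$. For $a=e=1$, it meets the horizontal axis at $(-1,0)$. In all these steps the two parents are projectively distinct for every $t$. Hence every integer polynomial is constructible.

For each component $F_i$, construct $(F_i(t),0)$ and append a new copy of the vertical axis $c_1\times c_3$. Call these two members an *output pair*. Their inner product is $F_i(t)$ times a polynomial that is nonzero at $t=0$. Let $H$ be the graph on $\{1,\dots,r\}$ whose edges are the parent–child pairs and the output pairs. These pairs are all distinct, and each joins a point to a line.

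*Step 2: letting the whole configuration move.* For $\xi=(\xi_1,\dots,\xi_r)\in(\mathbb R^3)^r$, let

$$\chi(\xi)=(\xi_j^T\xi_k)_{\{j,k\}\in H}.$$

This map vanishes at $\xi^0=(c_k(0))_k$, which we take as the origin. We show that $\alpha(\chi)=\alpha(F)$.

Let $\eta$ collect the parent–child components of $\chi$. The components with child $k$ involve no later member, and their gradients in $\xi_k$ are the linearly independent parents of $k$. So $D\eta(\xi^0)$ is block triangular and onto, and $\mathcal M=\{\eta=0\}$ is a manifold near $\xi^0$.

For $\xi\in\mathcal M$ near $\xi^0$, write $\xi_4=\sum_{k\le3}\lambda_k\xi_k$, and define a matrix $P$ by $Pc_k=\lambda_k\xi_k$ for $k\le3$. It is smooth in $\xi$, equals $I$ at $\xi^0$, and satisfies $Pc_4=\xi_4$. Apply $P^{-1}$ to all points and $P^T$ to all lines. This preserves $\chi$ and returns the frame to its original position, up to scalars.

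The inputs are now proportional to $(t_i,0,1)$, which defines a smooth map $t(\xi)$. By induction along the list, member $k$ is $c_k(t(\xi))$ times a smooth nonzero scalar. Thus the $i$th output component of $\chi$ on $\mathcal M$ is $F_i(t)$ times a smooth nonzero function.

The map $\xi\mapsto t(\xi)$ on $\mathcal M$ has the right inverse $t\mapsto(c_k(t))_k$, so it is a submersion at $\xi^0$. We can therefore extend $t$ off $\mathcal M$ and complete $(t,\eta)$ to local coordinates $(t,\zeta,\eta)$. Lemma S.1 gives $\alpha(\chi)=\alpha(F)$.

*Step 3: the regression model.* Apply one common rotation so that every $\xi_k^0$ has three nonzero entries. Take three predictors shared by all factors, and give factor $k$ the coefficients $\xi_k^0$ on them.

For each pair $j<k$ that is not an edge of $H$, add two predictors used only by factors $j$ and $k$. Give these factors the respective coefficients

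$$(1,\,1)\qquad\text{and}\qquad(\beta,\ -\beta-\xi_j^{0T}\xi_k^0),$$

where $\beta$ makes both entries nonzero. The resulting columns are orthogonal. Normalize them to obtain $U^*$, and take $\Gamma=I$, $V^*=I_r$ and any $D^*$ satisfying A3.

Normalization changes $f$ only by invertible linear maps of the domain and target, so we may ignore it. The components of $f$ on the edges of $H$ are then exactly $\chi$. Each other component has derivative one in the coefficient whose true value is its $\beta$, and no other component involves that coefficient. These components can therefore replace those coefficients as local coordinates. Lemma S.1 gives $\alpha(f)=\alpha(\chi)$. ∎

### S.5 Proofs of Theorems 4.1 and 4.2

Put $\epsilon=n^{-1/2}$, $\alpha=\alpha(f)$ and $G_n=(\Gamma-\hat\Gamma)/\epsilon$. For $W=U^*+Z$,

$$\operatorname{off}(W^T\hat\Gamma W)=\operatorname{off}(W^T\Gamma W)-\epsilon\phi_n(Z),\qquad \phi_n(Z)=\operatorname{off}(W^TG_nW). \tag{7}$$

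For $Z\in\mathcal L$, the first term on the right is $f(Z)$. The central limit theorem gives $G_n=O_p(1)$. Since $U^{*T}x\sim N(0,I_r)$, it also gives $g_n:=\phi_n(0)\to_dN(0,I_m)$. Moreover, for a constant $K_0$,

$$\|\phi_n(Z)-g_n\|\le K_0\|G_n\|\,\|Z\|\qquad\text{when }\|Z\|\le1. \tag{8}$$

*Part i.* Take an $\alpha$-ball $B$ with center $g$ and radius $\rho$. The probability that $\|g_n-g\|<\rho/3$ tends to some $2\delta>0$. Choose $R$ with $\limsup P(\|G_n\|>R)\le\delta$, and put $\tau=\min\{1,\rho/(3K_0R)\}$.

With probability at least $\delta-o(1)$, the error $Z=\hat U-U^*$ lies in $\mathcal L$ and

$$\|g_n-g\|<\rho/3,\qquad \|G_n\|\le R,\qquad \|\operatorname{off}(\hat U^T\hat\Gamma\hat U)\|\le\epsilon\rho/3 .$$

On this event, either $\|Z\|>\tau$, or (7) and (8) give $f(Z)\in\epsilon B$. By (a), $\|Z\|\ge\min\{\tau,K^{-1}\epsilon^\alpha\}$. Since $\epsilon^\alpha=n^{-\theta}$, part i follows.

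*Part ii.* Shrink each ball from Proposition 3.1 to half its radius. The interiors still cover almost every point, so finitely many of them cover a set of Gaussian measure as close to one as we wish. Each has $a\ge\alpha>0$.

Suppose $g_n$ lies in one of these smaller balls and $\|G_n\|\le R$, with $R$ fixed but arbitrarily large. For large $n$, (8) shows that $\phi_n$ maps $\{\|Z\|\le K\epsilon^a\}$ into the corresponding full ball. By (b), some $Z\in\mathcal L$ of norm $O(\epsilon^\alpha)$ makes (7) vanish. Normalizing the columns of $U^*+Z$ with respect to $\hat\Gamma$ moves them by $O(\epsilon^\alpha+\epsilon)$.

Hence, with probability tending to one, (4) has a feasible point $W_n$, and we can take $\|W_n-U^*\|=O_p(n^{-\theta})$. The triangle inequality gives

$$\|\hat U^{\rm P}-U^*\|\le\|W_n-U^*\|+2\|\tilde U-U^*\|=O_p(n^{-\theta}).$$

A consistent estimator with no false positives is selection consistent.

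*Part iii.* When (2) holds, $(\hat\Gamma^{1/2}\hat U)\hat D\hat V^T$ is a singular value decomposition of $\hat\Gamma^{1/2}\hat C$. By A3, the leading $r$ singular vectors are smooth functions of the matrix near $\Gamma^{1/2}C^*$, up to sign. So, whenever $(\hat\Gamma,\hat C)$ lies in a fixed neighborhood of $(\Gamma,C^*)$,

$$\|\hat U-U^*\|\le K_1\big(\|\hat C-C^*\|+\|\hat\Gamma-\Gamma\|\big).$$

Since $\|\hat\Gamma-\Gamma\|=o_p(n^{-\theta})$, part i gives the claim. This proves Theorem 4.1.

The list of exponents in Theorem 4.2 follows from Propositions 3.2 and 3.3. For the criterion, a symmetric $\Lambda$ with zero diagonal satisfies

$$\operatorname{off}(\Lambda)^TDf(0)Z=\operatorname{tr}(Z^T\Gamma U^*\Lambda).$$

This vanishes for all $Z\in\mathcal L$ exactly when (6) holds. Thus the criterion says that $Df(0)$ is onto, and Proposition 3.2 applies. ∎

### S.6 Proof of Theorem 4.3

*Part i.* We first remove the dependence on $p$. Suppose $f(Z)=h$. With the other columns fixed, the column $z_k$ is subject to $r-1$ affine equations. Among their solutions of least $\ell_1$ norm, there is a basic one with at most $r-1$ nonzero entries. Replacing the columns in turn gives $Z'\in\mathcal L$ with $f(Z')=h$, at most $2m$ nonzero entries, and $\|Z'\|\le\sqrt{pr}\,\|Z\|$.

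Therefore $a_f(g)=\max_Fa_F(g)$ for almost every $g$, where $F$ ranges over the restrictions of $f$ to $N\le2m$ coordinates. It suffices to bound the denominator of $a_F(g)$ for each such quadratic map and almost every $g$.

By the theorems of Sard and Fubini, for almost every $g$ the point $\epsilon g$ is a regular value of $F$ for almost every $\epsilon$. Fix such a $g$, and suppose $a=a_F(g)>0$. For small regular $\epsilon$, a minimum-norm solution $z$, its Lagrange multiplier $\lambda$ and $\mu=\mu_F(\epsilon g)$ satisfy

$$F(z)=\epsilon g,\qquad z=DF(z)^T\lambda,\qquad \mu^2=z^Tz. \tag{9}$$

These are at most $3m+1$ equations of degree at most two. Let $\mathcal V$ be their complex solution set in $(z,\lambda,\epsilon,\mu)$.

For fixed $\epsilon$, (9) makes $\mu^2/2$ a critical value of the polynomial $z^Tz/2-\lambda^T\{F(z)-\epsilon g\}$ in $(z,\lambda)$. A complex polynomial has finitely many critical values. So the projection of $\mathcal V$ to the $(\epsilon,\mu)$-plane has dimension at most one.

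Define the degree of a variety as the sum of the degrees of its irreducible components. The degree of an intersection is at most the product of the degrees, and taking the closure of a linear image does not increase degree (Heintz, 1983). Hence the projection lies in the zero set of a nonzero polynomial in $(\epsilon,\mu)$ of degree at most $2^{3m+1}$.

This polynomial vanishes along a sequence with $\epsilon\to0$ and $\mu\asymp\epsilon^a$. Two of its monomials must then have the same order, so $i+aj=i'+aj'$ with $0<|j-j'|\le2^{3m+1}$. This is the required bound.

*Part ii.* Assign to factor $k$ a vector of variables $\xi_k$. For each $j<k$, let $\beta_{jk}(\xi_j,\xi_k)$ be affine in each argument and vanish at the origin. We first show that any such system $\beta$ is realized by a model with disjoint supports.

Write $\beta_{jk}=(1,\xi_j^T)N_{jk}(1,\xi_k^T)^T$, where the top left entry of $N_{jk}$ is zero. Give factor $k$ its own block $S_k$ of $1+\dim\xi_k$ predictors. Let $O_k$ be an orthogonal matrix of that size with a constant first column, and let this column be $u_k^*$ on $S_k$. Define the symmetric matrix $\Gamma$ by

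$$\Gamma_{S_kS_k}=I,\qquad \Gamma_{S_jS_k}=\kappa\,O_jN_{jk}O_k^T\quad(j<k).$$

For small $\kappa>0$, it is positive definite and $U^{*T}\Gamma U^*=I_r$. In the local coordinates $w_k=(1+\zeta_k)O_k(1,\xi_k^T)^T$, we have

$$f_{jk}=\kappa(1+\zeta_j)(1+\zeta_k)\beta_{jk}.$$

Lemma S.1 gives $\alpha(f)=\alpha(\beta)$.

It remains to fit $\ell^2$ squarings into $\beta$, using each pair of factors once. Since $3\ell+1\le r$, we can label distinct factors $A_i,B_i,C_i$ for $i\in\mathbb Z/\ell$, and one more factor $\star$. As $\ell$ is even, the complete bipartite graph between the $A_i$ and the $B_j$ has an Euler circuit $v_0,v_1,\dots,v_{\ell^2}$. If its $e$th edge is $\{A_i,B_j\}$, put $o_e=C_{i+j}$. The triangles $\{v_{e-1},v_e,o_e\}$ share no edge, because any two of $i$, $j$ and $i+j$ determine the third.

Assign a variable $t_0$ to $v_0$ and a variable $s$ to $\star$. For $1\le e\le\ell^2$, assign $t_e$ and $y_e$ to $v_e$, and $z_e$ to $o_e$. Define $\beta$ as follows.

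| Pair of factors | Component of $\beta$ |
|---|---|
| $\{v_{e-1},v_e\}$ | $y_e-t_{e-1}$ |
| $\{v_{e-1},o_e\}$ | $z_e-t_{e-1}$ |
| $\{v_e,o_e\}$ | $t_e-y_ez_e$ |
| $\{v_{\ell^2},\star\}$ | $s\,t_{\ell^2}$ |
| any other pair | a new variable, assigned to one member |

There are $m+1$ variables, so $p=m+r+1$. The components other than $s\,t_{\ell^2}$, together with $(s,t_0)$, form a triangular coordinate system. When those components vanish, the remaining one equals $s\,t_0^{d}$ with $d=2^{\ell^2}$.

This monomial has exponent $1/(d+1)$, since it is homogeneous of degree $d+1$ and takes both signs. Lemma S.1 completes the proof. ∎

### S.7 Proof of Theorem 4.4

*Part i.* Normalize $\tilde u_1$ with respect to $\hat\Gamma$. Given $\hat u_1,\dots,\hat u_{k-1}$, form $A_k=[\hat u_1,\dots,\hat u_{k-1}]^T\hat\Gamma$. By induction, $A_k$ converges in probability to a matrix of rank $k-1$, and $A_k\tilde u_k=O_p(n^{-1/2})$.

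Select the $k-1$ columns of $A_k$ with the largest absolute determinant. The inverse of this submatrix is $O_p(1)$. Changing the corresponding $k-1$ entries of $\tilde u_k$ by $O_p(n^{-1/2})$ therefore puts it in $\ker A_k$. Normalize the result to obtain $\hat u_k$. In total, at most $\sum_k(k-1)=m$ positions are added to the support of $\tilde U$.

*Part ii.* Fix a set $T$ of fewer than $m$ positions outside the true supports, and consider

$$\mathcal R_T=\Big\{\big(W,\ \epsilon,\ \epsilon^{-1}\operatorname{off}\{(W+Z)^T\Gamma(W+Z)\}\big):\ W\in\mathcal L,\ \operatorname{supp}Z\subseteq T,\ \epsilon>0\Big\}.$$

This set is semialgebraic, of dimension at most $\dim\mathcal L+|T|+1$. The part of its closure with $\epsilon=0$ lies in $\overline{\mathcal R}_T\setminus\mathcal R_T$. That part therefore has dimension less than $\dim\mathcal L+m$. By Fubini's theorem, for almost every $W\in\mathcal L$,

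$$\{g\in\mathbb R^m:(W,0,g)\in\overline{\mathcal R}_T\}\quad\text{has measure zero.} \tag{10}$$

Rescaling the columns of $W$ transforms the set in (10) by an invertible diagonal map, so (10) survives normalization. Since $\Gamma_{S_jS_k}=0$ for $j\ne k$, the normalized matrix is a valid $U^*$. There are finitely many sets $T$, so almost every $U^*$ satisfies (10) for all of them.

Let $\hat U$ be consistent and decorrelated at such a $U^*$, and let $W_n$ be its projection onto $\mathcal L$. By (7) and (8),

$$\big(W_n,\ n^{-1/2},\ \sqrt n\operatorname{off}(\hat U^T\Gamma\hat U)\big)\to_d(U^*,0,g),\qquad g\sim N(0,I_m).$$

Whenever all false positives lie in $T$, the left side belongs to $\mathcal R_T$. The portmanteau theorem for the closed set $\overline{\mathcal R}_T$, together with (10), shows that this event has probability tending to zero. A union bound over $T$ finishes the proof. ∎

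## References

Agrachev AA and Sachkov YL (2004) *Control Theory from the Geometric Viewpoint*. Berlin: Springer.

Anderson TW (1951) Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Annals of Mathematical Statistics*, 22, 327–351.

Bochnak J, Coste M and Roy M-F (1998) *Real Algebraic Geometry*. Berlin: Springer.

Chen K, Dong R, Xu W and Zheng Z (2022) Fast stagewise sparse factor regression. *Journal of Machine Learning Research*, 23(271), 1–45.

Curtis BA and Shader BL (2020) Sign patterns of orthogonal matrices and the strong inner product property. *Linear Algebra and its Applications*, 592, 228–259.

Gao C, Ma Z, Ren Z and Zhou HH (2015) Minimax estimation in sparse canonical correlation analysis. *Annals of Statistics*, 43, 2168–2197.

Heintz J (1983) Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24, 239–277.

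Ho N and Nguyen X (2016) Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 44, 2726–2755.

Lu Z and Zhang Y (2012) An augmented Lagrangian approach for sparse principal component analysis. *Mathematical Programming*, 135, 149–193.

Mishra A, Dey DK and Chen K (2017) Sequential co-sparse factor regression. *Journal of Computational and Graphical Statistics*, 26, 814–825.

Mnëv NE (1988) The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics*, 1346, 527–543.

Rotnitzky A, Cox DR, Bottai M and Robins J (2000) Likelihood-based inference with singular information matrix. *Bernoulli*, 6, 243–284.

Sturm JF (2000) Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10, 1228–1248.

Uematsu Y, Fan Y, Chen K, Lv J and Lin W (2019) SOFAR: large-scale association network learning. *IEEE Transactions on Information Theory*, 65, 4924–4939.

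van den Dries L (1998) *Tame Topology and O-minimal Structures*. Cambridge: Cambridge University Press.

Zheng Z, Bahadori MT, Liu Y and Lv J (2019) Scalable interpretable multi-response regression via SEED. *Journal of Machine Learning Research*, 20(107), 1–34.

Zheng Z, Zhou X, Fan Y and Lv J (2023) SOFARI: high-dimensional manifold-based inference. arXiv:2309.15032.
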